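# The Speed of Learning from Garbled Ambiguous Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maxmin decision-maker who is ambiguous about the precisions of normal signals, and updates prior by prior, fails to learn a normal state from them (Reshidi, Thereze and Zhang, 2025). We determine how far garbling can repair this under quadratic loss. Each of $N$ sources publishes messages that may depend on its own signal and on earlier messages, but not on its precision. No fixed garbling common to all sources makes the worst-case posterior loss vanish. Garblings tuned to $N$ do. With simultaneous reports, the least attainable loss is asymptotic, in probability, to $\Lambda\log N/N$. With any finite amount of public interaction it is $4\Lambda\log N/(N(\log\log N)^2)$. The constant $\Lambda$ is given by a complete elliptic integral. The lower bounds allow arbitrarily rich messages. They are attained by a yes-or-no poll and by a two-round poll with abstention, respectively.

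## 1 Introduction

A platform that collects reviews must decide what to ask for: a numerical score, a thumbs up or down, or a reaction to what earlier reviewers said. Pollsters and committee chairs face the same choice. If the reader of the reports is Bayesian, the most detailed report is best. The choice is harder if she does not know how reliable each source is and guards against the worst case.

Reshidi, Thereze and Zhang (2025), henceforth RTZ, show what goes wrong. Their decision-maker knows only that the precision of each normal signal lies in $[\underline\rho,\overline\rho]$, and she updates under every assignment of precisions. One assignment treats the high signals as the reliable ones, and another does the opposite. Her limit posteriors therefore fill an interval, and her loss stays positive. RTZ establish this for a class of observables that are invertible in the signal.

We ask how much better she can do when reports are allowed to destroy information. We keep the normal model, the updating rule and the maxmin criterion, and we take the loss to be quadratic. A designer chooses how sources report. A message may be coarse or random, and it may respond to earlier messages. It cannot depend on the sender's precision or on other sources' unpublished information.

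Our first result is that invertibility is not the cause of the failure. Under any fixed garbling applied to every source, the loss stays bounded away from zero.

Our second result is that learning is restored if reports become noisier as the number of sources grows, and we find the best possible speed. Let

$$
\eta=\frac{\overline\rho}{\underline\rho}>1,\qquad \Lambda=\frac{1}{\underline\rho\,K(1/\eta)},\qquad K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}. \tag{1}
$$

When sources report simultaneously, the least attainable loss is $(1+o_P(1))\Lambda\log N/N$. One bit per source is enough. A Bayesian who knows the precisions and sees the signals has loss of order $1/N$, so ambiguity costs a logarithmic factor.

Our third result covers every finite public conversation among the sources. Interaction lowers the least attainable loss by the factor $(\log\log N)^2/4$, and by no more. Two rounds suffice. In the second round, sources whose signals are moderately far from the first-round consensus usually abstain.

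Both lower bounds come from one trade-off. A message whose interpretation hardly depends on the sender's precision must carry little information about the state. The likelihood of a message solves the heat equation, with the noise variance as time. We obtain the trade-off by following this solution from the variances the decision-maker considers to much larger ones.

**Related Literature** The closest work is RTZ, which builds on the ambiguous signals of Epstein and Schneider (2008). Marinacci (2002) shows that ambiguity fades when all observations share one unknown law. Cheng (2022) revisits the RTZ model with a different updating rule, and Che, Li and Luo (2026) study unknown precision under ex ante minimax regret. We change only what is observed. We know of no earlier rate for this design problem. That an agent with many priors can prefer less information is well known (Wakker, 1988; Seidenfeld and Wasserman, 1993; Grünwald and Halpern, 2004).

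Our polls borrow two devices from distributed estimation: randomized one-bit reports (see Luo, 2005) and a pilot round that centers later reports (Kipnis and Duchi, 2022). Cai and Wei (2022) and Kumar and Vatedka (2026) treat an unknown common variance. That literature limits the number of bits and evaluates ex ante risk, and Kipnis and Duchi attain order $1/N$ with one bit per source. Here bits are free and order $1/N$ is impossible.

Our trade-off is a quantitative relative of Dantzig's (1940) theorem that no nontrivial test about a normal mean has power independent of the variance. We also use the product structure of transcripts from communication complexity (Bar-Yossef et al., 2004) and the potential-theoretic approach to Zolotarev's rational functions (Gonchar, 1969). Dardé and Ervedoza (2019) use conformal maps to estimate constants in a different problem for the heat equation.

## 2 Setup

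The state is $\theta\sim\mathcal N(\mu,1/\rho_\mu)$. Source $i\in\{1,\dots,N\}$ has the signal $s_i=\theta+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,v_i)$. The state and the noises are independent. We work with variances, which lie in

$$V=[\underline v,\overline v]=[1/\overline\rho,\,1/\underline\rho],\qquad 0<\underline\rho<\overline\rho<\infty .$$

The true profile $(v_1,\dots,v_N)\in V^N$ is arbitrary and may change with $N$. Our results hold for every sequence of profiles. They therefore hold uniformly over profiles, and also when precisions are drawn i.i.d. as in RTZ. We write $\mathbb P$ for the true joint law, including the prior, and $\mathbb P_\theta$ for the law given the state.

**Definition 1.** *A protocol consists of finitely many steps. At each step a source, selected as a function of the earlier messages, publishes a message in a standard Borel space. The message is drawn, with fresh randomness, from a Markov kernel that depends only on that source's signal and the earlier messages. A protocol is simultaneous if each source speaks once and ignores earlier messages.*

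The protocol may depend on $N$, $V$ and the prior. The decision-maker knows it and observes the transcript $y$.

**Belief Updating** Each conjectured profile $w\in V^N$ yields a posterior by Bayes' rule (Pires, 2002). The decision-maker has maxmin preferences (Gilboa and Schmeidler, 1989), so her loss is

$$
\mathcal L_N=\min_{g\in\mathbb R}\ \max_{w\in V^N}\ \mathbb E^{w}\big[(g-\theta)^2\,\big|\,y\big].
$$

Let $g^*$ be the minimizer. The truth is among her conjectures, so

$$
\mathbb E\big[(g^*-\theta)^2/\mathcal L_N\big]\le 1. \tag{2}
$$

Thus, if $\mathcal L_N\to0$ in probability, her estimate is consistent and all her posteriors concentrate at the true state.

In any protocol, the likelihood of state $x$ under conjecture $w$ factors as $\prod_i u_i(x,w_i)$, where each $u_i$ depends on the transcript. The Appendix verifies this. Define the *score* and the *spread* of source $i$ by

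$$
S_i(x,w)=\partial_x\log u_i(x,w),\qquad A_i(x)=\max_{w\in V}S_i(x,w)-\min_{w\in V}S_i(x,w).
$$

We abbreviate $S_i(\theta,v_i)$ to $S_i$. The score measures how strongly a source pulls the posterior. The spread measures how much that pull depends on the conjecture.

## 3 Information and Ambiguity

### 3.1 A Yes-or-No Poll

We begin with a heuristic. Ask each source whether $s_i-\mu$ exceeds a private threshold drawn uniformly from $[-T,T]$. The probability of a yes is linear in the signal on this range. Since the noise has mean zero, the probability of a yes given the state is

$$\frac12+\frac{\theta-\mu}{2T},$$

up to an error of roughly $e^{-\underline\rho T^2/2}$. Only the error depends on the precision.

Each posterior then has variance near $T^2/N$, while the posterior means differ by roughly $e^{-\underline\rho T^2/2}$. Balancing the two suggests $T^2\approx\log N/\underline\rho$ and a loss near $\log N/(\underline\rho N)$. This turns out to be the right order for simultaneous protocols, but the constant is too large by the factor $K(1/\eta)>\pi/2$.

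### 3.2 Ambiguity Survives Every Fixed Garbling

Two lemmas apply to all protocols. The first says that a small loss requires small spreads.

**Lemma 1.** *For every transcript and every $x\in\mathbb R$,*

$$\sum_i A_i(x)\le 8(\rho_\mu+N\overline\rho)\big(\sqrt{\mathcal L_N}+|g^*-x|\big).$$

The second adds that it requires large scores. Let $\mathcal E_N=\{\mathcal L_N\le(\log N)^2/N\}$.

**Lemma 2.** *For any sequence of protocols, on the event $\mathcal E_N$,*

$$\sum_iA_i(\theta)=O_P(\sqrt N\log N)\qquad\text{and}\qquad \frac1{\mathcal L_N}\le\sum_iS_i^2+O_P(N^{3/4}).$$

The two requirements conflict, as the next result shows.

**Proposition 1.** *Fix $0<\Lambda'<\Lambda$ and write $T=\sqrt{2\Lambda'L}$. There are constants $C$ and $L_0$, depending only on $\Lambda'$ and $V$, such that the following hold for all $L\ge L_0$, all sources $i$ and all states $\theta$.*

1. *In any protocol,*
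$$\mathbb E_\theta\Big[S_i^2\,;\ A_i(\theta)\le e^{-L},\ |S_i|>\frac{\log T}{T}\Big]\le \frac{C\log T}{T^2}.$$

2. *In a simultaneous protocol, suppose that $\mathbb P_x(A_i(x)>e^{-L})\le L^{-30}$ both at $x=\theta$ and at some $x=\theta'$ with $L^{-60}\le|\theta'-\theta|\le L^{-30}$. Then*
$$\mathbb E_\theta[S_i^2]\le T^{-2}+CT^{-3}.$$

Messages that are nearly unambiguous at one state thus carry Fisher information at most about $(\log T)^2/T^2$. If they are nearly unambiguous at two nearby states, the bound falls to $1/T^2$. Letting $L\to\infty$ in part 1 shows that a message with no spread has no score. This extends RTZ's failure of learning to noninvertible and noisy reports.

**Corollary 1.** *Suppose all sources report simultaneously through the same kernel, which does not depend on $N$. Then $\lim_{c\downarrow0}\limsup_N\mathbb P(\mathcal L_N\le c)=0$.*

## 4 The Optimal Speed of Learning

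We now let the protocol depend on $N$.

**Theorem 1.** *Let $r_N=\Lambda\log N/N$.*

1. *For every sequence of simultaneous protocols and every $\epsilon>0$, $\ \mathbb P(\mathcal L_N\le(1-\epsilon)r_N)\to0$.*
2. *There are simultaneous protocols with binary messages for which $\mathcal L_N/r_N\to1$ in probability, whatever the true variances in $V$.*

Lemma 2 forces most spreads down to about $N^{-1/2}$, so the relevant value of $L$ is about $\frac12\log N$. A simultaneous protocol cannot be aimed at the realized state, so it must achieve this at many states. Part 2 of Proposition 1 then caps the information per source at about $1/(\Lambda\log N)$.

The optimal poll is a smoothed version of the one in Section 3.1, with a shorter linear range. Shortening the range increases the error. We cancel most of this error by adding a very small correction to the response probabilities.

An interactive protocol can first locate the state, so only part 1 of Proposition 1 constrains it.

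**Theorem 2.** *Let $r_N^*=\dfrac{4\Lambda\log N}{N(\log\log N)^2}$.*

1. *For every sequence of protocols and every $\epsilon>0$, $\ \mathbb P(\mathcal L_N\le(1-\epsilon)r^*_N)\to0$.*
2. *There are two-round protocols, in which each source speaks once and sends one of at most three messages, for which $\mathcal L_N/r_N^*\to1$ in probability, whatever the true variances in $V$.*

**Example: Why Abstention Helps** Measure signals from the first-round estimate. Suppose a source with signal $s$ votes with a probability $p(s)$ that is even in $s$. Let the probability of "up" exceed that of "down" by $\lambda\int_0^sp$. At state zero, the two votes then have scores exactly $\pm\lambda$ under every variance.

This rule is feasible as long as $\lambda\int_0^sp\le p(s)$. If everyone votes, feasibility ends at $s=1/\lambda$. If $p$ drops near the origin and then recovers exponentially, it lasts until about $\lambda^{-1}\log(1/\lambda)$. A given range $T$ therefore supports a score near $\log T/T$ instead of $1/T$.

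## 5 Comparative Statics

Both rates depend on ambiguity only through $\Lambda$. The function $K$ is increasing, with $K(0)=\pi/2$ and $K(k)=\log(4/\sqrt{1-k^2})+o(1)$ as $k\to1$. This gives the following.

**Corollary 2.** *Fix $\underline\rho$. Then $\Lambda$ is strictly increasing in $\eta$, and*

$$\Lambda\to\frac{2}{\pi\underline\rho}\quad\text{as }\eta\to\infty,\qquad\qquad \Lambda\sim\frac{2}{\underline\rho\,\log\frac{8}{\eta-1}}\quad\text{as }\eta\to1.$$

RTZ find that raising $\overline\rho$ hurts a decision-maker who observes the signals, and that her limit interval grows without bound. Under optimal garbling she is still hurt, but the leading constant stays bounded.

At the other end, slight ambiguity is expensive. At $\eta=1.01$ we have $K(1/\eta)\approx3.36$. One percent of ambiguity thus produces about 47 percent of the largest possible constant. These comparisons fix $\eta$ and then let $N$ grow.

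## 6 Discussion

**Separate Reports** The lower bounds require that every message come from a single source and be observed. An intermediary who saw all the signals and published only their mean would give the decision-maker a loss of $(1+o_P(1))/(N\underline\rho)$. By Theorem 2, no public conversation can replace such an intermediary.

**Knowledge of Precisions** If sources knew their precisions, each could add noise to bring its variance up to $\overline v$, and the loss would be of order $1/N$. Our lower bounds therefore do not extend to reports that depend on precision, such as the Bayesian estimates in one of RTZ's applications.

**The Criterion** As in RTZ, $\mathcal L_N$ is the decision-maker's own evaluation after seeing the data. An agent who committed in advance to the sample mean would have mean squared error at most $1/(N\underline\rho)$. The logarithm is the cost of making one estimate good under all her posteriors at once.

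**Scope** The theorems give first-order asymptotics in probability, and their error terms may decay slowly. The proofs use normal noise and quadratic loss, and we make no claim outside that case.

## Appendix: Proofs

We set $\mu=0$ without loss of generality. Primes denote derivatives in $x$. We write $\phi_w$ for the $\mathcal N(0,w)$ density and $\mathbb H=\{w\in\mathbb C:\operatorname{Re}w>0\}$. Positive constants $c,C$ may change from line to line. In the lower bounds they never depend on the protocol, the source, the state or the true profile.

### Preliminaries

Run the protocol with i.i.d. signals that have the standard Cauchy density $q$, and let $m_0$ be the law of the transcript. Given the transcript, the signals are independent, with regular conditional laws $Q_i(\cdot\,|\,y)$. This follows by induction on the steps, since a message from $i$ updates only the law of $s_i$. Put

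$$u_i(x,w)=\int\frac{\phi_w(s-x)}{q(s)}\,Q_i(ds\,|\,y).$$

When the signals are independent $\mathcal N(x_i,w_i)$, the transcript has density $\prod_iu_i(x_i,w_i)$ with respect to $m_0$.

Each $u_i$ is holomorphic on $\mathbb C\times\mathbb H$, is positive at real arguments, and solves $\partial_wu_i=\frac12u_i''$. For fixed $w>0$, it and its derivatives are $O(1+x^2)$ on the real line. In a simultaneous protocol, $u_i$ depends only on the message of source $i$.

Fix $i$ and $\theta$. Let $m=\prod_{j\ne i}u_j(\theta,v_j)\,m_0$, drop the index $i$, and write $\ell=\log u$. Then $u(x,w)\,m$ is the law of the transcript when $s_i\sim\mathcal N(x,w)$ and the other signals have their true laws. Since $\int Q(ds\,|\,y)\,m(dy)=q(s)\,ds$,

$$
\int|u^{(j)}(x,w)|\,dm\le\int|\phi_w^{(j)}(s-x)|\,ds,\qquad \int u^{(j)}(x,w)\,dm=\mathbf 1_{\{j=0\}}. \tag{3}
$$

Under $u(x,w)\,m$, the ratio $u^{(j)}/u$ is the conditional expectation, given $y$, of a fixed polynomial in the noise. Its moments are therefore bounded uniformly for $w\in V$. So are those of $\ell^{(j)}$ for $j\ge1$, which is a polynomial in these ratios.

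To change the mean from $x$ to $\theta$, use Cauchy–Schwarz and $\int u(\theta,v)^2/u(x,v)\,dm\le e^{(x-\theta)^2/v}$. Together with $\sup|f|\le\int(|f|+|f'|)$ on an interval of length 2, this gives, for $j,p\ge1$,

$$
\mathbb E_\theta\Big|\frac{u^{(j)}}{u}(\theta,v)\Big|^p+\mathbb E_\theta\sup_{|x-\theta|\le1}|\ell^{(j)}(x,v)|^p\le C_{j,p}. \tag{4}
$$

Finally, with the conditional variance computed at $(x,w)$,

$$
\ell''(x,w)=\frac{\operatorname{Var}(s\,|\,y)}{w^2}-\frac1w\ \ge\ -\overline\rho\qquad(w\in V). \tag{5}
$$

The constant $\Lambda$ enters both the upper and the lower bounds through the next lemma.

**Lemma 3.** *There is a finite positive measure $\nu$ on $V$ with $\int2t\,\nu(dt)=\Lambda$ such that*

$$\omega(w)=\int\log\Big|\frac{w+t}{w-t}\Big|\,\nu(dt)$$

*is positive and continuous on $\mathbb H$, harmonic off $V$, equal to 1 on $V$, and tends to 0 at the imaginary axis and at infinity. Moreover, $\omega(w)/\operatorname{Re}(1/w)\to\Lambda$ uniformly as $|w|\to\infty$ in $\mathbb H$.*

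*Proof.* The Schwarz–Christoffel integral

$$\Phi(z)=\int_0^z\big[(1-\xi^2/\underline\rho^2)(1-\xi^2/\overline\rho^2)\big]^{-1/2}d\xi$$

maps the first quadrant conformally onto a rectangle. The imaginary half-axis goes to the side $\operatorname{Re}\Phi=0$. The interval $[\underline\rho,\overline\rho]$ goes to the side $\operatorname{Re}\Phi=\underline\rho K(1/\eta)=1/\Lambda$. The rest of the real half-axis goes to the horizontal sides.

Define $\omega(w)=\Lambda\operatorname{Re}\Phi(1/w)$, extended by symmetry under conjugation. By reflection it is harmonic on $\mathbb H\setminus V$. It is continuous, attains its maximum 1 on $V$, and vanishes at the boundary. It is therefore superharmonic, with greatest harmonic minorant zero. By the Riesz decomposition theorem (Ransford, 1995, Section 4.5), such a function is the Green potential of a positive measure, here supported on $V$. This is the stated formula.

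The kernel equals $\frac12\log(1+4t\operatorname{Re}w/|w-t|^2)$, so $\omega(w)/\operatorname{Re}(1/w)\to\int2t\,d\nu$ uniformly. Along the real axis the limit is $\Lambda\Phi'(0)=\Lambda$. $\square$

### Proof of Lemma 1

Fix a conjecture $w$. Let $f$ be the log posterior density and $M=\rho_\mu+N\overline\rho$. By (5), $f''\ge-M$. Hence, at every point $a$,

$$1\ge\int e^{f(a)+f'(a)t-Mt^2/2}\,dt=\sqrt{2\pi/M}\;e^{f(a)+f'(a)^2/(2M)}.$$

With $z=\frac12\log(M/2\pi)-f$, this reads $(z')^2\le2Mz$. So $z\ge0$, and $\sqrt z$ is Lipschitz with constant $\sqrt{M/2}$.

Let $r=\sqrt{\mathcal L_N}+|g^*-x|$. The posterior second moment about $x$ is at most $r^2$. By Chebyshev's inequality, some $a$ within $2r$ of $x$ has density at least $3/(16r)$. At that point,

$$z(a)\le\log(2.2\,r\sqrt M)\le Mr^2.$$

It follows that $\sqrt{z(x)}\le(1+\sqrt2)r\sqrt M$, and so $|f'(x)|\le4Mr$.

Now $f'(x)=-\rho_\mu x+\sum_iS_i(x,w_i)$. Apply the bound to the conjecture that maximizes every score and to the one that minimizes every score, and subtract. $\square$

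### Proof of Lemma 2

By (2), $r=\sqrt{\mathcal L_N}+|g^*-\theta|$ is $O_P(\log N/\sqrt N)$ on $\mathcal E_N$. Lemma 1 gives the first claim.

Let $f$ be the log posterior density under the true profile. The density $e^f$ and its derivatives decay rapidly, and $(f')^2e^f\le(e^f)''+Me^f$ is integrable. Integration by parts and Cauchy–Schwarz give

$$\frac1{\mathcal L_N}\le\frac1{\operatorname{Var}(\theta\,|\,y)}\le\int(f')^2e^f=\int(-f'')e^f.$$

The region $|x-\theta|>N^{-1/4}$ contributes at most $MN^{1/2}r^2$, which is $o_P(N^{3/4})$ on $\mathcal E_N$. In the remaining region,

$$-f''(x)\le\rho_\mu+\sum_iS_i^2+\Big|\sum_i\frac{u_i''}{u_i}(\theta,v_i)\Big|+N^{-1/4}\sum_i\sup_{|t-\theta|\le1}|\ell_i'''(t,v_i)|.$$

The sum inside the absolute value equals $\mathbb E_\theta[\sum_i(\varepsilon_i^2-v_i)/v_i^2\,|\,y]$, so it is $O_P(\sqrt N)$. The last term is $O_P(N^{3/4})$ by (4). $\square$

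### Proof of Proposition 1

Let $v$ be the true variance of the source. Define

$$F_t(x)=\frac{u(t+x,v)+u(t-x,v)}2,\qquad G_t(x)=\frac{u(t+x,v)-u(t-x,v)}2,$$

$$D_t(x)=G_t'(x)-S(t,v)F_t(x),\qquad B_t=\{y:\ A(t)\le e^{-L},\ |S(t,v)|\le L\}.$$

Positivity of $u$ gives $|G_t|\le F_t$, and (3) gives $\int F_t(x)\,dm=1$.

**Step 1. For all real $t$ and all $|x|\le T$,**

$$\int_{B_t}|D_t(x)|\,dm\le Ce^{-cL}. \tag{6}$$

Fix $t$ and $x$. Let $\sigma(y)$ be the sign of $D_t(x)$, and set

$$H(\xi,w)=\int_{B_t}\sigma\,\big[u'(t+\xi,w)-S(t,v)\,u(t+\xi,w)\big]\,dm.$$

The left side of (6) equals $\frac12[H(x,v)+H(-x,v)]$. By (3), $H$ is holomorphic on $\mathbb C\times\mathbb H$ and solves the heat equation, and $|H(0,w)|\le CL$ on any fixed compact subset of $\mathbb H$. For $w\in V$, the bracket at $\xi=0$ equals $u(t,w)[S(t,w)-S(t,v)]$. Hence $|H(0,w)|\le e^{-L}$ on $V$.

Let $\mathcal C$ be the boundary of $\{|w|<R_0,\ \operatorname{Re}w>\underline v/2\}$. For a large fixed $R_0$ there is $c>0$ such that

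$$\omega(w)-\Lambda'\Big(\operatorname{Re}\frac1{w-v}\Big)_+\ge3c\qquad(w\in\mathcal C,\ v\in V). \tag{7}$$

Indeed, on the vertical side the positive part is zero. On the arc it is at most $\operatorname{Re}w/(R_0-\overline v)^2$, whereas Lemma 3 gives $\omega(w)=(\Lambda+o(1))\operatorname{Re}w/R_0^2$ as $R_0\to\infty$. Compactness supplies $c$.

The set $\{\omega\ge c\}$ is compact in $\mathbb H$. The function $\log|H(0,w)|+L(\omega(w)-c)$ is subharmonic on $\{\omega>c\}\setminus V$ and is at most $\log(CL)$ on the boundary of that set. By the maximum principle,

$$|H(0,w)|\le CL\,e^{-L(\omega(w)-c)}\qquad(w\in\mathcal C). \tag{8}$$

Expand the even part of $H(\cdot,v)$ in powers of $x$. The heat equation gives $\partial_\xi^{2j}H=2^j\partial_w^jH$, so Cauchy's formula in $w$ yields

$$\frac{H(x,v)+H(-x,v)}2=\frac1{2\pi \mathrm i}\oint_{\mathcal C}\Psi\Big(\frac{x^2}{2(w-v)}\Big)\frac{H(0,w)}{w-v}\,dw,$$

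where

$$\Psi(z)=\sum_{j\ge0}\frac{4^jj!}{(2j)!}z^j=1+2z\int_0^1e^{z(1-r^2)}dr.$$

Thus $|\Psi(z)|\le1+2|z|e^{(\operatorname{Re}z)_+}$. Since $x^2/2\le\Lambda'L$, (7) and (8) bound the contour integral by $CL^2e^{-2cL}$. This proves (6).

In the next two steps we omit the subscript $t=\theta$ and write $S=S(\theta,v)$ and $u_*=u(\theta,v)$.

**Step 2. Part 1.**

Suppose $S>0$. The other sign is symmetric. Since $F(x)-G(x)=u(\theta-x,v)$,

$$(e^{-Sx}G)'=e^{-Sx}\big[D(x)+S\,u(\theta-x,v)\big].$$

By (5), $u(\theta-x,v)\ge u_*e^{-Sx-\overline\rho x^2/2}$. Integrate over $[0,T]$, using this bound on $[0,1]$ and positivity on $[1,T]$. For either sign of $S$ we obtain

$$c\,u_*\min(|S|,1)\le e^{-|S|T}F(T)+\int_0^T|D(x)|\,dx.$$

Multiply by $\max(|S|,S^2)$ and integrate over $B_\theta\cap\{|S|>\log T/T\}$ with respect to $m$. For large $T$, we have $\max(a,a^2)e^{-aT}\le\log T/T^2$ whenever $a\ge\log T/T$. By (6),

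$$c\,\mathbb E_\theta\big[S^2;\,B_\theta,\ |S|>\log T/T\big]\le\frac{\log T}{T^2}+CL^2Te^{-cL}.$$

Finally, $\mathbb E_\theta[S^2;|S|>L]\le C/L^2$ by (4). This proves part 1.

**Step 3. Part 2.**

We show that $F$ is nearly constant on $[0,T]$ for most messages. Let $B$ be the event that $A(\theta)\le e^{-L}$, $A(\theta')\le e^{-L}$, and

$$\sup_{|t-\theta|\le1}\big(|\ell'|+|\ell''|+|\ell'''|\big)(t,v)\le L.$$

Then $B\subset B_\theta\cap B_{\theta'}$. The laws of the message at $\theta$ and $\theta'$ are within $CL^{-30}$ in total variation. The hypothesis and (4) therefore give $\mathbb P_\theta(B^c)\le CL^{-30}$.

*Step 3.1. A differential equation for $F$.* Let $\kappa=u''(\theta,v)/u_*$, so that $|\kappa|\le2L^2$ on $B$. Since $D_t=\partial_tF_t-S(t,v)F_t$ and $\partial_t^2F_t=F_t''$,

$$\partial_tD_t\big|_{t=\theta}=F''-\kappa F-SD.$$

By (3), $\int_B|\partial_t^2D_t(x)|\,dm\le CL$ for $|t-\theta|\le1$. Compare $\partial_tD_t$ with its difference quotient between $\theta$ and $\theta'$, and apply (6) at both points. For $|x|\le T$ this gives

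$$\int_B|F''(x)-\kappa F(x)|\,dm\le CL^{60}e^{-cL}+CL\cdot L^{-30}\le CL^{-29}. \tag{9}$$

*Step 3.2. The coefficient $\kappa$ is small.* The function $F''-\kappa F$ is even and vanishes at zero. Its second derivative there is $u^{(4)}(\theta,v)-\kappa^2u_*$. By (3), its fourth derivative has $L^1(B,m)$ norm at most $CL^2$ at every $x$. Taylor's formula at $x^2=L^{-15}$ and (9) give

$$\int_B|u^{(4)}(\theta,v)-\kappa^2u_*|\,dm\le CL^{-13}.$$

By (3), (4) and Cauchy–Schwarz,

$$\Big|\int_Bu^{(4)}(\theta,v)\,dm\Big|=\Big|\int_{B^c}u^{(4)}(\theta,v)\,dm\Big|\le CL^{-15}.$$

Hence $\mathbb E_\theta[\kappa^2;B]\le CL^{-13}$. The event $B'=B\cap\{|\kappa|\le L^{-5}\}$ therefore has probability at least $1-CL^{-3}$.

*Step 3.3. Conclusion.* By (9), $\int_{B'}|F''(x)|\,dm\le CL^{-5}$ for $|x|\le T$. Put

$$\Delta=T\int_0^T|F''|\,dx+\int_0^T|D|\,dx.$$

Then $\int_{B'}\Delta\,dm\le CL^{-4}$. By Markov's inequality, $\Delta\le u_*/L$ outside an event of probability at most $CL^{-3}$.

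We have $F(0)=u_*$, $F'(0)=0$ and $G(T)=\int_0^T(SF+D)\,dx$. So $|G(T)|\le F(T)$ implies

$$|S|\,T\,(u_*-\Delta)\le u_*+\Delta.$$

Outside the exceptional event, $|S|\le\frac{L+1}{(L-1)T}$. By (4) and Cauchy–Schwarz, that event contributes at most $CL^{-3/2}$ to $\mathbb E_\theta[S^2]$. $\square$

### Proof of Corollary 1

All laws of the message have the same null sets. Let $\Theta_0$ be the set of $x$ at which $A(x)=0$ almost surely. For $x\in\Theta_0$, part 1 of Proposition 1 with $L\to\infty$ shows that, almost surely, $S(x,w)=0$ for all $w\in V$.

Suppose $\Theta_0$ has a finite accumulation point. Then almost surely the entire function $u'(\cdot,w)$ vanishes identically for every $w\in V$. Every posterior equals the prior, and $\mathcal L_N=1/\rho_\mu$.

Otherwise $\Theta_0$ is countable. For $\theta\notin\Theta_0$, let $a(\theta)$ be the minimum over true variances of $\mathbb E_\theta\min(A(\theta),1)$. It is positive by continuity. By Chebyshev's inequality, $\sum_iA_i(\theta)\ge Na(\theta)/2$ with probability tending to one. Lemma 1 and (2) then give $1/\mathcal L_N=O_P(1)$. $\square$

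### Proof of Part 1 of Theorems 1 and 2

It suffices to work on $\mathcal E_N$. Fix $0<\Lambda'<\Lambda$ and $\delta\in(0,1/2)$. Set $L=(\frac12-\delta)\log N$, so that $T^2=(1-2\delta)\Lambda'\log N$. Let $Z$ be the number of sources with $A_i(\theta)>e^{-L}$. By Lemma 2,

$$Z=O_P(N^{1-\delta}\log N)\quad\text{on }\mathcal E_N. \tag{10}$$

**Step 1. General protocols.**

By (4) and (10), these $Z$ sources contribute at most

$$\Big(Z\sum_iS_i^4\Big)^{1/2}=O_P\big(N^{1-\delta/2}\sqrt{\log N}\big)$$

to $\sum_iS_i^2$. By part 1 of Proposition 1 and Markov's inequality, the others contribute at most $N(\log T)^2/T^2+O_P(N\log T/T^2)$. Lemma 2 gives

$$\frac1{\mathcal L_N}\le(1+o_P(1))\frac{N(\log\log N)^2}{4(1-2\delta)\Lambda'\log N}.$$

Taking $\delta$ small and $\Lambda'$ close to $\Lambda$ proves part 1 of Theorem 2.

**Step 2. Simultaneous protocols.**

Let $\pi_i(x)=\mathbb P_x(A_i(x)>e^{-L})$ and $\Theta_N=\{x:\sum_i\pi_i(x)\le N^{1-\delta/2}\}$. Given $\theta$, the count $Z$ is a sum of independent indicators. If $\theta\notin\Theta_N$, it exceeds $N^{1-\delta/2}/2$ with conditional probability at least $1-4N^{-1+\delta/2}$. By (10),

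$$\mathbb P(\mathcal E_N,\ \theta\notin\Theta_N)\to0.$$

Call $\theta\in\Theta_N$ *paired* if some $\theta'\in\Theta_N$ satisfies $L^{-60}\le|\theta'-\theta|\le L^{-30}$. Cut the line into cells of length $L^{-30}$. Within a cell, the unpaired points of $\Theta_N$ have diameter at most $L^{-60}$. All unpaired points are thus covered by a set of prior probability $O(L^{-30})$.

At a paired state, part 2 of Proposition 1 applies to all but $2L^{30}N^{1-\delta/2}$ sources. The others have bounded $\mathbb E_\theta[S_i^2]$. Hence $\sum_iS_i^2$ has conditional mean at most $(1+o(1))N/T^2$, uniformly over paired states. Its conditional variance is $O(N)$ by independence and (4). Lemma 2 gives

$$\frac1{\mathcal L_N}\le(1+o_P(1))\frac{N}{(1-2\delta)\Lambda'\log N}.$$

Part 1 of Theorem 1 follows. $\square$

### Proof of Part 2 of Theorems 1 and 2

Now fix $\Lambda'>\Lambda$ and $\delta\in(0,1/20)$. Constants may depend on both. We first construct the correction mentioned in Section 4.

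**Lemma 4.** *Let $T$ be large and $1/T\le\lambda\le1$. Let $h$ be smooth, odd and zero on $[-T,T]$, with $|h^{(j)}|\le C\lambda^j$ for $1\le j\le5$. There is an odd function $\psi$ with $\sup|\psi|\le C\lambda^5T$ such that, for every $b>0$,*

$$\big|((h+\psi)*\phi_w)^{(j)}(x)\big|\le C_b\,e^{-T^2/(2\Lambda')}\qquad(|x|\le b,\ w\in V,\ j\le2).$$

*Proof.* Choose $\Lambda''\in(\Lambda,\Lambda')$. Approximate $\nu$ weakly by measures $\nu_d$ with $d$ atoms $t_1,\dots,t_d\in V$ of equal mass.

Truncate the kernel in Lemma 3 at a large height. By Dini's theorem, the truncated potential of $\nu$ is uniformly close to 1 on $V$. The truncated potentials of $\nu_d$ converge to it uniformly. So the potential of $\nu_d$ is at least $1-o(1)$ on $V$, while $\int2t\,d\nu_d\to\Lambda$. For a large fixed $d$, set

$$\Pi(z)=\prod_{j=1}^d\frac{1-t_jz}{1+t_jz},\qquad\tau_0=2\sum_jt_j.$$

Then $|\Pi|<e^{-\tau_0/\Lambda''}$ on $[\underline\rho,\overline\rho]$. The same holds on a closed complex $r$-neighborhood $U\subset\mathbb H$ of that interval, for some $r>0$.

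Let $\tau=T^2/2$ and $n=\lfloor\tau/\tau_0\rfloor$. Fix $a>\max(1,2\overline v/\Lambda)$ and a smooth cutoff $\beta$ equal to 1 on $[0,a]$ and 0 beyond $a+1$. Define $\gamma(t)=h(\sqrt{2t})\beta(t/\tau)$ for $t\ge0$, and $\gamma(t)=0$ otherwise. This function is supported in $[\tau,(a+1)\tau]$ and satisfies $|\gamma^{(j)}|\le C(\lambda T)^5\tau^{-j}$ for $j\le5$. Its Laplace transform therefore obeys

$$|\hat\gamma(\mathrm i\xi)|\le C(\lambda T)^5\,\tau\,(1+\tau|\xi|)^{-5}\qquad(\xi\in\mathbb R).$$

Each factor of $\Pi$ equals $-1+2/(1+t_jz)$, so $\Pi^n$ is the Laplace transform of a finite signed measure on $[0,\infty)$. Let $\gamma_1$ be the convolution of this measure with $\gamma(\cdot+n\tau_0)$. It is continuous and integrable, vanishes for $t\le0$, and has transform $\hat\gamma_1(z)=\Pi(z)^ne^{n\tau_0z}\hat\gamma(z)$. Since $\|\gamma\|_1$ is bounded by a power of $T$,

$$\sup_U|\hat\gamma_1|\le e^{-n\tau_0/\Lambda''}\|\gamma\|_1\le Ce^{-\tau/\Lambda'}. \tag{11}$$

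On the imaginary axis, $\Pi(\mathrm i\xi)=\exp(-2\mathrm i\sum_j\arctan t_j\xi)$. Hence $|\Pi(\mathrm i\xi)^ne^{\mathrm in\tau_0\xi}-1|\le C\tau|\xi|^3$, and Fourier inversion gives

$$\sup|\gamma_1-\gamma|\le C(\lambda T)^5\tau^{-2}\le C\lambda^5T.$$

Set $\psi(s)=\operatorname{sgn}(s)(\gamma_1-\gamma)(s^2/2)$. Then

$$h(s)+\psi(s)=\operatorname{sgn}(s)\gamma_1(s^2/2)+h(s)\big(1-\beta(s^2/T^2)\big).$$

The second term is bounded by $C|s|$ and vanishes for $s^2\le aT^2$. Its convolution with $\phi_w$, together with two derivatives, is at most $C_be^{-aT^2/(4\overline v)}$ on $[-b,b]$. This is small enough by the choice of $a$.

With $\rho=1/w$, the convolution of the first term equals

$$\sqrt{2\rho/\pi}\;e^{-\rho x^2/2}\sum_{k\ge0}\frac{(\rho x)^{2k+1}}{(2k+1)!}(-2)^k\hat\gamma_1^{(k)}(\rho).$$

Cauchy's estimate gives $|\hat\gamma_1^{(k)}(\rho)|\le k!\,r^{-k}\sup_U|\hat\gamma_1|$. By (11), the expression is at most $C_be^{-\tau/\Lambda'}$ on the complex disc $|x|\le b+1$. The bound on its derivatives follows. $\square$

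**Step 1. The polls.**

Let $\chi$ be odd, with $\chi'$ smooth, valued in $[0,1]$, equal to 1 on $[-1,1]$ and zero outside $[-1-\delta,1+\delta]$. For small $\lambda>0$, take $R=1/\lambda$ for the *binary poll* and $R=\log(1/\lambda)$ for the *poll with abstention*. Define

$$T=R+\frac1\lambda\log\frac1{\lambda R},\qquad p(s)=\begin{cases}\lambda R\,e^{\lambda(|s|-R)}&\text{if }R<|s|<T,\\[2pt] 1&\text{otherwise,}\end{cases}\qquad W(s)=\int_0^sp.$$

Then $\lambda W(s)=\lambda s$ on $[0,R]$, $\ \lambda W=p$ on $(R,T]$, and $\lambda W(s)=1+\lambda(s-T)$ for $s\ge T$. Also $1\le\lambda T\le1+\log(1/\lambda)$. Lemma 4 therefore applies to $h=\chi(\lambda W)-\lambda W$, and it gives $\sup|\psi|\le\lambda^3$ for small $\lambda$.

In the poll centered at $a$, source $i$ computes $s=s_i-a$. It sends $+1$, $-1$ or $0$ with probabilities

$$k_\pm(s)=\frac12\Big[p(s)\pm\frac{\chi(\lambda W(s))+\psi(s)}{1+2\delta}\Big],\qquad k_0(s)=1-p(s).$$

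These are nonnegative, because $|\chi(\lambda W)|\le(1+\delta)p$ and $|\psi|\le\lambda^3\le\delta p$. The binary poll has $p\equiv1$.

In each poll, choose $\lambda$ so that $T^2=(1+\delta)\Lambda'\log N$, and put $\alpha=\lambda/(1+2\delta)$. Then $\lambda=1/T$ in the binary poll and $\lambda\sim\log T/T$ in the poll with abstention.

Index likelihoods by the message, so that $u_y=k_y*\phi_w$, and measure states from the center. By Lemma 4,

$$2u_\pm(x,w)=1-u_0(x,w)\pm\alpha\int_0^x\big(1-u_0(t,w)\big)\,dt+O\big(N^{-(1+\delta)/2}\big). \tag{12}$$

This holds with two derivatives, uniformly for bounded $x$ and $w\in V$.

Let $\zeta$ denote any sequence that is $O((\log N)^{-k})$ for every $k$. For bounded $x$, the function $u_0$ and its first two derivatives are $O(e^{-cR^2})=O(\zeta)$. Hence

$$2u_\pm=1\pm\alpha x+O(\zeta),\qquad \ell_\pm''=-\frac{\alpha^2}{(1\pm\alpha x)^2}+O(\zeta). \tag{13}$$

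In the poll with abstention, $k_0$ is supported in $[-T,T]$ and exceeds $1/2$ on $(R,R+1)$. Together with (5), this gives, for bounded $x$,

$$|\ell_0|+|\ell_0''|=O(\log N). \tag{14}$$

**Step 2. The likelihood of a poll.**

Fix $\theta$. Suppose $n$ sources answer a poll centered at $a$, where $N/\log N\le n\le N$. Assume that $\vartheta=\theta-a$ is bounded. For the poll with abstention, assume also that $|\vartheta|\le(\log N)^2/\sqrt N$.

Let $J=n\alpha^2$ and $\Gamma_w(x)=\sum_i\log u_{y_i}(x,w_i)$. Let $\Xi$ be the value of $\Gamma_w'(\vartheta)$ at the true profile. We claim that, simultaneously for all conjectures $w$:

- (a) $\Gamma_w''(x)=-(1+o_P(1))J$ uniformly on $|x-\vartheta|\le1$;
- (b) $\Gamma_w'(\vartheta)=\Xi+o_P(\sqrt J)$, and $\Xi=O_P(\sqrt J)$;
- (c) with probability tending to one, $\Gamma_w(x)\le\Gamma_w(\vartheta)-J/3$ for all $|x-\vartheta|\ge1$.

The fraction of abstentions is $O_P(\zeta)$. The fractions of the votes $\pm1$ are $(1\pm\alpha\vartheta)/2+O_P(\zeta)$. Claim (a) follows from (13) and (14).

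For (b), the true score $\Xi$ has mean zero. Its variance equals minus the expected second derivative of the true log likelihood, which is $(1+o(1))J$. It remains to bound the sum of the spreads at $\vartheta$.

In the binary poll $u_0=0$, so (12) shows that every spread is $O(N^{-(1+\delta)/2})$. In the other poll, $u_0$ is even in $x$. So $S_0(0,w)=0$, and (12) gives $S_\pm(0,w)=\pm\alpha+O(N^{-(1+\delta)/2})$. Integrating the second derivatives in (13) and (14) from $0$ to $\vartheta$ yields

$$A_\pm(\vartheta)=O\big(N^{-(1+\delta)/2}+|\vartheta|\zeta\big),\qquad A_0(\vartheta)=O(|\vartheta|\log N).$$

In both polls the spreads thus sum to $O_P(\sqrt N\zeta)$. This is $o_P(\sqrt J)$, because $J\ge cN/(\log N)^2$.

For (c), we use the bound

$$2k_\pm(s)\le1+\max\Big(\pm\alpha s,\,-\frac1{1+2\delta}\Big)+\lambda^3.$$

To check it for $k_-$, note that $|\chi(\lambda W)|\le\lambda|s|$ for $s\le0$, that $\chi(\lambda W)=\lambda s$ on $[0,R]$, and that $\chi(\lambda W)\ge p$ for $s>R$. The case of $k_+$ is symmetric.

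For $|x|\le0.9/\lambda$, convolving this bound gives $2u_\pm(x,w)\le1\pm\alpha x+2\lambda^3$. Therefore

$$\frac{\Gamma_w(x)}n+\log2\le\sum_\pm\frac{1\pm\alpha\vartheta}2\log(1\pm\alpha x)+O_P(\lambda^3).$$

At $x=\vartheta$, (13) and (14) give equality up to the same error. By Pinsker's inequality,

$$\frac{\Gamma_w(x)-\Gamma_w(\vartheta)}n\le-\frac{\alpha^2(x-\vartheta)^2}2+O_P(\lambda^3).$$

For $|x|>0.9/\lambda$, monotonicity of the bound on $k_\pm$ shows that one of $2u_\pm$ is at most $1/4$ for all $w$. The other is at most 2. Then $\Gamma_w(x)/n+\log2\le-\frac12\log2+o_P(1)$, whereas $\Gamma_w(\vartheta)/n+\log2=o_P(1)$. This proves (c).

**Step 3. From the likelihood to the loss.**

Suppose the log likelihood of the whole transcript satisfies (a)–(c). Write states as $\theta+t/\sqrt J$. For $|t|\le\sqrt J$, the posterior density divided by its value at $\theta$ is

$$\exp\Big\{\big(\Xi/\sqrt J+o_P(1)\big)t-\big(1+o_P(1)\big)t^2/2\Big\},$$

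uniformly in $t$ and in the conjecture. Elsewhere, with probability tending to one, it is at most $e^{-J/3}$ times the same ratio for the prior. That region is negligible for moments of order at most two.

Uniformly over conjectures, the posterior therefore has mean $\theta+\Xi/J+o_P(J^{-1/2})$ and variance $(1+o_P(1))/J$. Taking $g$ to be any one of these means gives

$$\mathcal L_N\le(1+o_P(1))/J. \tag{15}$$

**Step 4. The protocols.**

For Theorem 1, give all sources the binary poll centered at zero. Then

$$1/J=(1+2\delta)^2(1+\delta)\frac{\Lambda'}{\Lambda}\,r_N.$$

For Theorem 2, give that poll to the first $\lceil N/\log N\rceil$ sources. Let $a$ be their average vote divided by that poll's $\alpha$. By (12) and Chebyshev's inequality, $a-\theta=O_P(\log N/\sqrt N)$. Give the remaining sources the poll with abstention, centered at $a$.

Step 2 applies to the first round. With probability tending to one, it also applies to the second round conditionally on the first. The first-round value of $J$ is negligible relative to the second. The sum of the two log likelihoods thus satisfies (a)–(c) with the second-round $J$, for which

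$$1/J=(1+o(1))(1+2\delta)^2(1+\delta)\frac{\Lambda'}{\Lambda}\,r_N^*.$$

In both cases (15) holds for each fixed $\theta$. By dominated convergence it holds under $\mathbb P$. It holds for every sequence of true profiles, and hence uniformly over them. We may therefore let $\delta\downarrow0$ and $\Lambda'\downarrow\Lambda$ slowly with $N$, along a sequence that does not depend on the profile. The resulting protocols have loss at most $(1+o_P(1))r_N$ and $(1+o_P(1))r_N^*$, respectively. Part 1 of each theorem supplies the matching lower bound. $\square$
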